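\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GFT}{\mathrm{GFT}}
\newtheorem{mechanism}{Mechanism}

\begin{document}
\title{Two-Sided Cost Sharing with Ex-Post Participation: A Sharp Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Sided Cost Sharing with Ex-Post Participation}
\institute{}
\maketitle

\begin{abstract}
In two-sided cost sharing, unit-demand buyers have private values for sellers, and each seller has a private cost for every group of buyers. The truthful, budget-balanced mechanisms of Gollapudi, Kollias and Shameli are individually rational only before the agents learn their types. We determine how profitable a market must be for trade to survive when no truthful agent may ever make a loss.

For all monotone costs and every known, finitely supported prior, however correlated, we give a mechanism that is dominant strategy truthful in expectation, is ex-post individually rational, and has no expected deficit. Suppose that some assignment rule gives each seller at most $k$ buyers and has expected cost $C$ and expected value $V\ge h_kC$, where $h_k=(1+o(1))\ln k$. Then the mechanism's gains from trade are at least
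\[(1-o(1))\big(\sqrt V-\sqrt{h_kC}\big)^2 .\]
The threshold $\ln k$ is sharp, including its leading constant, even for public costs, independent buyers and Bayesian incentives. Private costs therefore do not move the threshold of one-sided cost sharing, although we prove that they increase the loss above it. This mechanism need not run in polynomial time. For bounded values, demand oracles, and sellers who can be booked with empty seats, we give a polynomial time mechanism with weaker bounds that works from samples and lies in a relaxed core.
\end{abstract}

\section{Introduction}

A driver on a ride-pooling platform can carry three passengers for little more than the cost of carrying one. Such economies of scale make a market valuable, and they also make it hard to finance. The ride will take place whether or not a given passenger joins, so each passenger would like the others to pay for it.

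When the provider's cost function is public, this is the classical cost sharing problem. Truthful mechanisms that cover their costs cannot guarantee a constant fraction of the optimal gains from trade \cite{FKSS03}, so the loss is measured against the cost. If some allocation has value $V$ and cost $C$, and the cost function is submodular, the Shapley mechanism achieves gains from trade of at least $V-H_nC$, where $n$ is the number of buyers and $H_n\approx\ln n$ is the harmonic number \cite{MS01,RS09}. A market can therefore finance itself once its value exceeds its cost by a factor of about $\ln n$.

On a platform, the providers are strategic too. Gollapudi, Kollias and Shameli \cite{GKS18} introduced \emph{two-sided cost sharing}, in which each seller's entire cost function is private. Their mechanisms are dominant strategy incentive compatible (DSIC), budget-balanced (BB) in expectation, and exactly or approximately efficient. They are, however, individually rational (IR) only ex ante. An agent who has learned her type may face a certain loss and prefer to stay out.

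The authors of \cite{GKS18} justify this concession by the Myerson--Satterthwaite theorem \cite{MS83}, and by a conjecture that stronger participation constraints rule out even approximate efficiency. That conjecture has since been refuted for bilateral trade \cite{DMSW22} and for multi-dimensional markets with additive costs \cite{BCWWX26}. These results assume independent agents and do not cover economies of scale. We address the question that remains: \emph{does the logarithmic guarantee of cost sharing survive when costs are private and participation is voluntary?} We show that it does, in dominant strategies, under arbitrary correlation, and with the same leading constant in the threshold.

\subsection{Results and Techniques}

We compare a mechanism with an arbitrary assignment rule, free of incentive constraints, that has expected value $V$, expected cost $C$, and at most $k$ buyers per seller. One mechanism competes with all such rules at once. Throughout, costs are monotone, the prior has finite support, truthfulness is in expectation over the mechanism's coins, and the budget is balanced in expectation. Table~\ref{tab} lists the guarantees.

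\begin{table}
\centering
\begin{tabular}{ll}
\toprule
\textbf{Cost functions} & \textbf{Gains from trade}\\
\midrule
Monotone (Corollary~\ref{cor}) & $(1-o(1))(\sqrt V-\sqrt{h_kC})^2$, if $V\ge h_kC$\\
Monotone, $k=1$ (Corollary~\ref{cor}) & $(\sqrt V-\sqrt C)^2$, if $V\ge C$\\
Monotone supermodular (Theorem~\ref{thm-super})\quad & $(\sqrt V-\sqrt C)^2$, if $V\ge C$\\
Monotone, demand oracle (Theorem~\ref{thm-poly})\quad & $(1-2\delta)(0.63\,V-BC)-3\epsilon$\\
\bottomrule
\end{tabular}
\medskip
\caption{Guarantees with DSIC, ex-post IR and no expected deficit. Here $h_k=\ln k+\ln\ln k+O(1)$ and $B=\lceil\log_2(n/\epsilon)\rceil/\delta$. The last row is in polynomial time, holds with probability $1-\epsilon$ over samples, and assumes values in $[0,1]$ and empty seats.\label{tab}}
\end{table}

Our main result is Theorem~\ref{thm-main}. It implies that, for any fixed $\epsilon>0$ and large $k$, a constant fraction of $V$ is attainable whenever $V\ge(1+\epsilon)C\ln k$. Proposition~\ref{prop-threshold} shows that this fails at $V=(\ln k-O(\ln\ln k))C$, even with a public cost. Theorem~\ref{thm-main} also gives, for every $\delta\in(0,1]$,
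\[\GFT\ \ge\ (1-\delta)V-\frac2\delta\ln\Big(\frac{ek}{\delta}\Big)\,C .\]
None of these bounds depends on the number of sellers or on the range of the values. The factor $1/\delta$ is the price of private costs. By Proposition~\ref{prop-loss}, the coefficient of $C$ is optimal up to a factor $O(\ln(1/\delta))$ for $k^{-1/4}\le\delta\le1/32$, and a guarantee of the one-sided form $V-\alpha C$ would need $\alpha=\Omega(k^{1/4})$.

One-sided mechanisms compute the buyers' shares from the cost function, and a seller who reports that function can manipulate the shares. We use two instruments that are fixed before anyone reports. The first is a weight $b$ on costs, which limits the sellers' total rent to a $1/b$ fraction of the surplus. The second is a \emph{queue}: each seller serves her buyers in order and stops after each one with a fixed probability. Buyers now compete for early positions even when their marginal cost is zero. We show that the resulting VCG revenue is at least the rate at which the queue destroys surplus, measured against the logarithm of the stopping probability.

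The main step is to choose the two parameters. We exhibit a potential function that bounds the gains from trade from below and whose first-order conditions imply budget balance. The mechanism maximizes this potential, and makes no other use of the prior.

In Section~\ref{sec-poly} we replace the queue by a reserve price to obtain a polynomial time mechanism. Under the assumptions in Table~\ref{tab}, it handles any number of uncapacitated submodular sellers, a case for which \cite{GKS18} gives no polynomial time guarantee. It also raises enough profit to place the agents in a relaxed ex-ante core. We leave open whether Theorem~\ref{thm-main} can be matched in polynomial time for submodular costs, and whether the gap of $\ln(1/\delta)$ can be closed.

\subsection{Related Work}

In two-sided markets, Deng et al.\ \cite{DMSW22} obtained the first constant approximation to the optimal gains from trade for one buyer and one seller. The tight factor $1/2$ is now known for single-dimensional matching markets \cite{BLWZ26,LQW26}. Bergemann et al.\ \cite{BCWWX26} prove it for multi-dimensional markets with additive values and costs, downward-closed constraints and independent agents, under Bayesian incentives and interim IR. Where both apply, their bound is better than that of our Theorem~\ref{thm-super} if the first best has $V<9C$ and is used as our benchmark, and ours is better if $V>9C$. With economies of scale, no constant fraction of the first best is attainable in general (Proposition~\ref{prop-threshold}). For correlated bilateral trade, Dobzinski and Shaulker \cite{DS24} approximate the easier objective of total welfare.

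In one-sided cost sharing, our way of measuring efficiency is due to Roughgarden and Sundararajan \cite{RS09}, and Georgiou and Swamy \cite{GS12} give logarithmic guarantees for general monotone costs. Two papers are closest to ours, and both need public costs. Dobzinski and Ovadia \cite{DO17} handle multi-dimensional buyers with an affine maximizer that subtracts the Hart--Mas-Colell potential of the cost function. Like them, we bound a buyer's price by deleting her from the chosen solution. Our potential is a different object, defined on the parameters of the mechanism. Fu et al.\ \cite{FLSS13} recover costs in expectation from independent single-parameter buyers. Section~\ref{sec-poly} borrows their search over doubling reserve prices, and takes from \cite{GKS18} the use of averaged dual solutions as transfers. Proposition~\ref{prop-threshold} is the equal-revenue construction of \cite{DMRS18,FLSS13}, tuned to give the leading constant.

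Finally, our mechanisms are affine maximizers \cite{R79} over a fixed range of lotteries \cite{DD09,LS05}. Giving up some trade in order to raise revenue goes back to McAfee \cite{M92}, and the prices in our queues resemble VCG prices in position auctions \cite{EOS07}.

\section{Preliminaries}\label{sec-prelim}

There is a set $N$ of $n$ unit-demand buyers and a set $M$ of $m$ sellers. Buyer $i$ has a private value $v_{ij}\ge0$ for being served by seller $j$. Seller $j$ has a public capacity $k_j\le n$ and a private cost function $c_j:2^N\to\mathbb R_{\ge0}$ with $c_j(\emptyset)=0$. As is usual in cost sharing, we assume that costs are \emph{monotone}: $c_j(S)\le c_j(S')$ for $S\subseteq S'$. Utilities are quasilinear and agents are risk neutral. An \emph{assignment} $\sigma=(S_1,\dots,S_m)$ consists of disjoint sets of buyers with $|S_j|\le k_j$. Its value is $v(\sigma)=\sum_j\sum_{i\in S_j}v_{ij}$ and its cost is $c(\sigma)=\sum_jc_j(S_j)$.

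The profile of types is drawn from a prior with finite support. Unlike \cite{GKS18}, we do not assume independence. Agents may report any type, whether or not it is in the support.

\paragraph{\textbf{Efficiency}}
We write $\GFT$ for a mechanism's expected value minus its expected cost. An \emph{assignment rule} maps each profile to an assignment $\sigma$. Its value is $V=\E[v(\sigma)]$ and its cost is $C=\E[c(\sigma)]$. It has \emph{group size} $k$ if it never gives a seller more than $k$ buyers. The first best is one such rule. So is any rule that keeps only the most profitable trades.

\paragraph{\textbf{Weak budget balance}}
A mechanism is \emph{ex-ante weakly BB} if its expected total price is at least its expected total wage.

\paragraph{\textbf{Individual rationality}}
A mechanism is \emph{ex-post IR} if a truthful agent has non-negative utility for all reports of the others and all outcomes of the coins. It is \emph{interim IR} if her expected utility given her own type is non-negative.

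\paragraph{\textbf{Incentive compatibility}}
A mechanism is \emph{DSIC} if, for all reports of the others, the truth maximizes an agent's expected utility over the coins. This is the notion used for the randomized mechanism of \cite{GKS18}. It is \emph{Bayesian incentive compatible} (BIC) if the truth is optimal in expectation over the truthful reports of the others.

\paragraph{\textbf{Discounted core}}
A mechanism is \emph{ex-ante in the $\alpha$-discounted core, up to $\epsilon$}, if the total expected utility of every coalition $A\subseteq N\cup M$ is at least $\E[\max_\sigma(v(\sigma)/\alpha-c(\sigma))]-\epsilon$, where $\sigma$ uses only agents of $A$. This is weaker than the $\alpha$-core of \cite{GKS18}, which also divides the cost by $\alpha$.

\paragraph{\textbf{Weighted VCG}}
Fix a range of lotteries that contains the empty outcome, a weight $b\ge1$, and a penalty $\pi(L)$ for each lottery, all independent of the reports. Let $v_i(L)$ and $c_j(L)$ be the expected reported values and costs. The \emph{score} of $L$ is
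\[F(L)=\sum_iv_i(L)-b\sum_jc_j(L)-\pi(L).\]
Weighted VCG runs a lottery $L^*$ of maximum score $F^*$. Let $F^{-i}$ be the maximum score when $v_i$ is replaced by zero, and let $F^{-j}$ be the maximum score of a lottery that never employs seller $j$. The expected prices and wages are
\begin{equation}\label{eq-pay}
p_i=v_i(L^*)-(F^*-F^{-i}),\qquad w_j=c_j(L^*)+(F^*-F^{-j})/b .
\end{equation}
After the lottery is drawn, buyer $i$ pays the fraction $p_i/v_i(L^*)$ of her reported value for the service she receives, or nothing if $v_i(L^*)=0$. Seller $j$ receives her reported cost for the realized outcome plus $(F^*-F^{-j})/b$. The following facts are standard.

\begin{lemma}\label{lem-vcg}
Weighted VCG is DSIC and ex-post IR, and $p_i\ge0$. If a lottery $L$ in the range never serves buyer $i$, then $p_i\ge F(L)-F^*+v_i(L^*)$.
\end{lemma}
\begin{proof}
We have $F^*-v_i(L^*)\le F^{-i}\le F^*$, so $0\le p_i\le v_i(L^*)$. Also $F^{-j}\le F^*$. This gives ex-post IR. Suppose an agent's report leads to $L$, and let $F$ be evaluated with her true type. Her expected utility is $F(L)-F^{-i}$ if she is buyer $i$, and $(F(L)-F^{-j})/b$ if she is seller $j$. The subtracted term does not depend on her report, so the truth is optimal. The last claim follows from $F^{-i}\ge F(L)$.\qed
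\end{proof}

The next proposition shows that the value must exceed the cost by a logarithmic factor before any constant fraction of it can be guaranteed. We call a cost function \emph{flat} if it is the same for all non-empty sets. Flat costs are monotone and submodular.

\begin{proposition}\label{prop-threshold}
For all large $n$ there is a market with $n$ i.i.d.\ buyers and one seller with a public flat cost $C>0$, in which serving everyone has value $V=(\ln n-O(\ln\ln n))C$, but every BIC, interim IR and ex-ante weakly BB mechanism has $\GFT=O(C/\ln n)$.
\end{proposition}

The proof is in the appendix. Total utility is at most $\GFT$ under weak budget balance, so the grand coalition in this market also rules out the $\alpha$-discounted core for $\alpha\le(1-\Omega(1))\ln n$.

\section{Approximately Efficient Mechanism}\label{sec-main}

A \emph{schedule} is an assignment together with an order on each set $S_j$, which we call the queue of seller $j$. Given $\tau\ge0$, let $s=1-e^{-\tau}$. A schedule defines a lottery as follows. For each seller we draw a positive integer $G$ with $\Pr[G\ge r]=s^{r-1}$, where $0^0=1$. She serves the first $G$ buyers in her queue, or all of them if there are fewer, and incurs only the cost of the set she serves.

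Consider a queue of seller $j$ with prefixes $\emptyset=P_0\subset\dots\subset P_\ell$. Put
\[f(P)=\sum_{i\in P}v_{ij}-b\,c_j(P),\qquad d_r=f(P_r)-f(P_{r-1}).\]
With weight $b$ and no penalty, the queue contributes $\sum_{r=1}^{\ell}s^{r-1}d_r$ to the score. Let $\Phi(\tau,b)\ge0$ be the expectation, over the prior, of the maximum score of a schedule. Our \emph{potential} is
\[\Psi(\tau,b)=\Big(1-\frac{1+\tau}{b}\Big)\Phi(\tau,b)\qquad\text{on}\qquad D=\{(\tau,b):0\le\tau\le b-1\}.\]

One degenerate case corresponds to $b=\infty$. The \emph{volunteer mechanism} picks the most valuable assignment of reported cost zero, charges the buyers their VCG prices within that range, and pays no wages. Its gains from trade are $Z=\E[\max\{v(\sigma):c(\sigma)=0\}]$.

\begin{mechanism}\label{mech-main}
The queueing mechanism.
\begin{itemize}
\item Pre-processing: If $\sup_D\Psi\le Z$, run the volunteer mechanism. Otherwise let $(\tau,b)$ maximize $\Psi$ over $D$.
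\item Allocation rule: Given the reports, select a schedule of maximum score for $(\tau,b)$, breaking ties in any fixed way, and run its lottery.
\item Buyer prices and seller wages: Use the weighted VCG payments \eqref{eq-pay}.
\end{itemize}
\end{mechanism}

\begin{theorem}\label{thm-main}
For monotone costs and every finitely supported prior, Mechanism~\ref{mech-main} is DSIC, ex-post IR and ex-ante weakly BB. For every assignment rule with value $V$, cost $C$ and group size $k$, every $\theta\in(0,1]$, and every $\lambda\ge h:=1+\ln(1/\theta)$,
\begin{equation}\label{eq-main}
\GFT\ \ge\ \Big(1-\frac h\lambda\Big)\Big(\Big(1-\frac{(k-1)\theta}{2}\Big)V-\lambda C\Big).
\end{equation}
\end{theorem}
\begin{proof}
We use Lemmas~\ref{lem-exist} and~\ref{lem-budget}, which are proved in Section~\ref{sec-budget}.

Consider first the volunteer mechanism. The buyers face VCG on a range that they cannot influence, and they pay non-negative prices. A seller has utility zero when truthful and at most zero otherwise. So the mechanism is DSIC, ex-post IR and weakly BB, and when it is used, $\GFT=Z\ge\sup_D\Psi$.

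In the other case, Lemma~\ref{lem-exist} shows that a maximizer $(\tau,b)$ exists and that $b>1+\tau$. DSIC and ex-post IR follow from Lemma~\ref{lem-vcg}.

We now prove budget balance. For every profile in the support, fix the schedule that the mechanism selects. Let $\Phi_0(\tau',b')$ be the expected score of these same schedules at parameters $(\tau',b')$. The function $\Phi_0$ is smooth, and $\Phi_0\le\Phi$ with equality at $(\tau,b)$. Hence $(\tau,b)$ also maximizes
\[\Psi_0(\tau',b')=\Big(1-\frac{1+\tau'}{b'}\Big)\Phi_0(\tau',b')\]
over $D$. Let $\bar P$, $\bar W$ and $\bar K$ be the mechanism's expected total price, wage and cost. At $(\tau,b)$ we have $\partial_b\Phi_0=-\bar K$, and Lemma~\ref{lem-budget} gives
\[\bar W\le\bar K+\Phi/b,\qquad \bar P\ge\partial_\tau\Phi_0,\qquad\text{and}\qquad \bar P\ge b\bar K\ \text{ if }\tau=0 .\]

Suppose that $\tau>0$. For $0\le t\le\tau$, the point $(\tau-t,b-t)$ lies in $D$, and
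\[\Psi_0(\tau-t,b-t)=(b-\tau-1)\,\frac{\Phi_0(\tau-t,b-t)}{b-t}.\]
The derivative at $t=0$ cannot be positive, so
\[\frac{b-\tau-1}{b}\Big(\bar K+\frac\Phi b-\partial_\tau\Phi_0\Big)\le0 .\]
Therefore $\bar W\le\bar K+\Phi/b\le\partial_\tau\Phi_0\le\bar P$.

Suppose instead that $\tau=0$. The point $(0,b+t)$ lies in $D$ for $t\ge0$, so
\[0\ \ge\ \partial_b\Psi_0=\frac{\Phi}{b^2}-\Big(1-\frac1b\Big)\bar K=\frac1b\Big(\bar K+\frac\Phi b-b\bar K\Big).\]
Therefore $\bar W\le b\bar K\le\bar P$. This proves ex-ante weak BB.

We turn to efficiency. We have $\GFT=\Phi(\tau,b)+(b-1)\bar K\ge\Psi(\tau,b)$. So $\GFT\ge\sup_D\Psi$ in both branches of the mechanism. We evaluate $\Psi$ at $(\ln(1/\theta),\lambda)\in D$, where $s=1-\theta$. Take the assignment $\sigma$ of the given rule and order each group uniformly at random. A buyer in a group of size $\ell\le k$ is served with probability
\[\frac1\ell\sum_{r=1}^{\ell}(1-\theta)^{r-1}\ \ge\ 1-\frac{(k-1)\theta}{2}.\]
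By monotonicity, the cost is always at most $c(\sigma)$. The best schedule scores at least as much as this random one, so $\Phi(\ln(1/\theta),\lambda)\ge(1-(k-1)\theta/2)V-\lambda C$. This gives \eqref{eq-main}.\qed
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm-main}, the following hold.
\begin{enumerate}
\item[(i)] For $k\ge3$, let $q_k=1-1/(2\ln k)$ and $h_k=(\ln k+\ln\ln k+1)/q_k$. If $V\ge h_kC$, then $\GFT\ge q_k(\sqrt V-\sqrt{h_kC})^2$.
\item[(ii)] For every $\delta\in(0,1]$, $\GFT\ge(1-\delta)V-(2/\delta)\ln(ek/\delta)\,C$.
\item[(iii)] If $k=1$, then $\GFT\ge(1-\delta)V-C/\delta$ for every $\delta\in(0,1]$, and $\GFT\ge(\sqrt V-\sqrt C)^2$ provided that $V\ge C$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $U\ge hC$, then $\sup_{\lambda\ge h}(1-h/\lambda)(U-\lambda C)=(\sqrt U-\sqrt{hC})^2$: take $\lambda=\sqrt{hU/C}$, or let $\lambda\to\infty$ if $C=0$. For (i), use $\theta=1/(k\ln k)$ and $U=q_kV$. For (ii), use $\theta=\delta/k$ and $\lambda=2h/\delta$. For (iii), use $\theta=1$, first with $\lambda=1/\delta$ and then with $U=V$.\qed
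\end{proof}

\begin{remark}
If the agents are independent, a standard transformation \cite{BN09} gives the same gains from trade with exact budget balance in every outcome, under BIC and interim IR. Let $\Delta$ be the platform's realized surplus, and let $g$ be its expectation given the report of buyer 1. Pay $\Delta-g+\E[\Delta]$ to buyer 1 and $g-\E[\Delta]$ to seller 1. Whatever they report, these payments have expectations $\E[\Delta]\ge0$ and $0$ respectively.
\end{remark}

\subsection{Parameters, Prices and Wages}\label{sec-budget}

We now prove the two lemmas used above.

\begin{lemma}\label{lem-exist}
If $\sup_D\Psi>Z$, then the supremum is attained, and every maximizer has $b>1+\tau$.
\end{lemma}
\begin{proof}
If all costs in the support are zero, then $\Psi\le\Phi\le Z$. So let $c_{\min}$ be the least positive number $c_j(S)$ that occurs in the support, and let $U$ bound the value of every assignment there. Suppose that $b\ge U/c_{\min}$. In any queue, let $r$ be the first position with $c_j(P_r)>0$, if there is one. Marginal costs are non-negative, so the positions from $r$ onward contribute at most $s^{r-1}(U-bc_{\min})\le0$. Cutting every queue just before this position leaves an assignment of cost zero, whose score is at most its value. Hence $\Psi\le\Phi\le Z$ for such $b$.

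The part of $D$ with $b\le U/c_{\min}$ is compact and $\Psi$ is continuous, so the supremum is attained. At a maximizer $\Psi>0$, which forces $b>1+\tau$.\qed
\end{proof}

\begin{lemma}\label{lem-budget}
Fix a profile and parameters $(\tau,b)\in D$. Let $L^*$ be a schedule of maximum score $F^*$, and let $K=\sum_jc_j(L^*)$. Then
\begin{enumerate}
\item[(a)] $\sum_jw_j\le K+F^*/b$;
\item[(b)] $\sum_ip_i\ge\partial_\tau F(L^*)$, where the derivative keeps the schedule fixed;
\item[(c)] $\sum_ip_i\ge bK$ if $\tau=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Emptying the queue of seller $j$ shows that $F^*-F^{-j}$ is at most the contribution of that queue. These contributions sum to $F^*$.

(b) Fix a queue of seller $j$ of length $\ell$, and put $P_g=P_\ell$ for $g>\ell$. Let $i$ be the buyer in position $r$. Delete her and move the later buyers forward by one position. If $G<r$, the served set does not change. If $G\ge r$, it changes from $P_G$ to $P_{G+1}\setminus\{i\}$. Monotonicity of $c_j$ gives $f(P_{G+1}\setminus\{i\})+v_{ij}\ge f(P_{G+1})$. Since $v_i(L^*)=\Pr[G\ge r]\,v_{ij}$, Lemma~\ref{lem-vcg} yields
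\[p_i\ \ge\ \E\big[\mathbf 1_{G\ge r}\,(f(P_{G+1})-f(P_G))\big]=\sum_{g=r}^{\ell-1}(1-s)s^{g-1}d_{g+1}.\]
Summing over $r$, the buyers in this queue pay at least
\[(1-s)\sum_{g=1}^{\ell-1}g\,s^{g-1}d_{g+1}=(1-s)\,\frac{\partial}{\partial s}\sum_{r=1}^{\ell}s^{r-1}d_r .\]
As $ds/d\tau=1-s$, this is the derivative of the queue's contribution with respect to $\tau$. Now sum over the queues, and recall that all other prices are non-negative.

(c) If $\tau=0$, only the first buyer $i$ of a non-empty queue is served. Emptying that queue and applying Lemma~\ref{lem-vcg} gives $p_i\ge b\,c_j(\{i\})=b\,c_j(L^*)$. Again we sum over the queues.\qed
\end{proof}

\subsection{Supermodular Cost Functions}

When marginal costs are increasing, the queue is unnecessary. This case includes additive costs and costs whose negation satisfies gross substitutes.

\begin{theorem}\label{thm-super}
For monotone supermodular costs and every finitely supported prior, there is a deterministic, DSIC, ex-post IR and ex-ante weakly BB mechanism with $\GFT\ge(\sqrt V-\sqrt C)^2$ for every assignment rule with $V\ge C$.
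\end{theorem}
\begin{proof}
Let $\Psi(b)=(1-1/b)\,\E[\max_\sigma(v(\sigma)-b\,c(\sigma))]$ for $b\ge1$. If $\sup\Psi\le Z$, use the volunteer mechanism. Otherwise the supremum is attained, because for large $b$ no group of positive cost has a positive score. Run weighted VCG over all assignments with a maximizing $b$.

Deleting buyer $i$ from $S_j$ shows that $p_i\ge b\,(c_j(S_j)-c_j(S_j\setminus\{i\}))$. By supermodularity, these marginal costs sum to at least $c_j(S_j)$. So the inequality in Lemma~\ref{lem-budget}(c) holds, and that in Lemma~\ref{lem-budget}(a) holds as before. The case $\tau=0$ in the proof of Theorem~\ref{thm-main} now gives budget balance. Finally, $\GFT\ge\sup\Psi\ge\sup_{\lambda\ge1}(1-1/\lambda)(V-\lambda C)=(\sqrt V-\sqrt C)^2$.\qed
\end{proof}

\subsection{The Price of Private Costs}

With a public submodular cost, $V-H_nC$ is attainable. Corollary~\ref{cor}(ii) gives up $\delta V$ and multiplies the cost term by about $1/\delta$. The next proposition, proved in the appendix, shows that this is close to necessary.

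\begin{proposition}\label{prop-loss}
Let $V$ and $C$ refer to the rule that always serves everyone, and suppose that an ex-ante weakly BB mechanism has $\GFT\ge(1-\delta)V-\alpha C$.
\begin{enumerate}
\item[(a)] For $n^{-1/4}\le\delta\le1/32$, there is a market with $n$ buyers, one seller with a private flat cost, and independent types, in which BIC and interim IR force
\[\alpha\ge\frac{\ln n}{2048\,\delta\ln(1/\delta)} .\]
\item[(b)] For $0<\delta\le1/16$, there is a market with one buyer, one seller and correlated types, in which DSIC and ex-post IR force $\alpha\ge1/(64\delta)$.
\end{enumerate}
\end{proposition}

Taking $\delta=n^{-1/4}$ in (a) shows that a guarantee $V-\alpha C$ requires $\alpha=\Omega(n^{1/4})$. Part (b) matches Corollary~\ref{cor}(iii) up to a constant factor.

\section{Polynomial Time Mechanism}\label{sec-poly}

Mechanism~\ref{mech-main} optimizes over schedules and needs exact expectations. In this section we only have independent samples from the prior, and we make three assumptions.
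\begin{enumerate}
\item Values lie in $[0,1]$, as in \cite{GKS18}, and all numbers are rational.
\item Each cost function comes with a value oracle and a \emph{demand oracle}. Given $z\in\mathbb R^N$, the latter maximizes $\sum_{i\in S}z_i-c_j(S)$ over $|S|\le k_j$. It can be implemented in polynomial time for uncapacitated submodular costs \cite{GLS88}, for constant capacities, and for negative gross substitutes costs \cite{GKS18}.
\item \emph{Empty seats} are allowed: the platform may book seller $j$ for a set $S$, at cost $c_j(S)$, and deliver the service to only a subset of $S$.
\end{enumerate}

Let $\gamma=0.63<1-1/e$. For a reserve $\rho$ and a weight $b$, let $\mathrm{LP}(\rho,b)$ be the following program, with a variable $x_{jS}\ge0$ for each $j\in M$ and $|S|\le k_j$:
\begin{align*}
\text{maximize}\quad&\sum_{j,S}x_{jS}\Big(\gamma\sum_{i\in S}(v_{ij}-\rho)-b\,c_j(S)\Big)\\
\text{subject to}\quad&\sum_Sx_{jS}\le1\quad\forall j\in M,\qquad\sum_j\sum_{S\ni i}x_{jS}\le1\quad\forall i\in N.
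\end{align*}
Its dual minimizes $\sum_{a\in N\cup M}y_a$ over $y\ge0$, subject to
\begin{equation}\label{eq-dual}
y_j+\sum_{i\in S}y_i\ \ge\ \gamma\sum_{i\in S}(v_{ij}-\rho)-b\,c_j(S)\qquad\forall j,\ |S|\le k_j .
\end{equation}
The demand oracles separate \eqref{eq-dual}. So the ellipsoid method solves both programs deterministically in polynomial time, with a primal solution of polynomial support \cite{GLS88}.

To round a feasible $x$, let each seller $j$ independently be booked for $S$ with probability $x_{jS}$. Buyer $i$ is then offered a seat by $j$ with probability $X_{ij}=\sum_{S\ni i}x_{jS}$, independently over $j$. The fair contention resolution rule of Feige and Vondr\'ak \cite{FV10} efficiently selects one of her offers so that $j$ is selected with probability exactly $\kappa_iX_{ij}$, where
\[\kappa_i=\frac{1-\prod_j(1-X_{ij})}{\sum_jX_{ij}}\ \ge\ 1-\frac1e .\]
We keep the selected offer with probability $\gamma/\kappa_i$. Then $j$ serves $i$ with probability exactly $\gamma X_{ij}$. These lotteries form a range that does not depend on the reports. The objective of $\mathrm{LP}(\rho,b)$ is their score, with a penalty of $\rho$ per served buyer.

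Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. Put
\[J=\lceil\log_2(n/\epsilon)\rceil,\qquad B=J/\delta,\qquad\zeta=\frac{\epsilon}{J(n+m)},\]
and define the levels $\rho_l=2^{l-J}$ and $b_l=B-l$ for $l=0,\dots,J$.

\begin{mechanism}\label{mech-poly}
The reserve mechanism.
\begin{itemize}
\item Pre-processing: Draw $\lceil n^2\zeta^{-2}\ln(2(J+1+n+m)/\epsilon)\rceil$ profiles. Let $\hat\Phi_l$ be the average optimum of $\mathrm{LP}(\rho_l,b_l)$, let $\psi_l=\hat\Phi_l/b_l$, and let $\hat y$ be the average optimal dual solution at level $0$. Find the first $l<J$ with
\begin{equation}\label{eq-stop}
b_{l+1}(\psi_l-\psi_{l+1})\ \ge\ \psi_0+2\zeta .
\end{equation}
If there is none, close the market and make no payments.
\item Allocation rule: Solve $\mathrm{LP}(\rho_l,b_l)$ on the reports and round the solution.
\item Buyer prices and seller wages: Use the payments \eqref{eq-pay}. In addition, give each agent $a$ a rebate of $\hat y_a/B$.
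\end{itemize}
\end{mechanism}

\begin{theorem}\label{thm-poly}
For monotone costs and under assumptions 1--3, Mechanism~\ref{mech-poly} runs in time polynomial in $n$, $m$, $1/\epsilon$ and the bit length, and is DSIC and ex-post IR. With probability at least $1-\epsilon$ over the samples, it is ex-ante weakly BB, it is ex-ante in the $(B/\gamma)$-discounted core up to $2\epsilon$, and for every assignment rule,
\[\GFT\ \ge\ (1-2\delta)(\gamma V-BC)-3\epsilon .\]
\end{theorem}
\begin{proof}
The mechanism solves polynomially many programs. The rebates are non-negative and do not depend on the reports, so Lemma~\ref{lem-vcg} gives DSIC and ex-post IR.

Let $\Phi_l$ be the expected optimum at level $l$. Every optimum and every optimal dual variable lies in $[0,n]$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ all the $\hat\Phi_l$ and $\hat y_a$ are within $\zeta$ of their expectations. We assume this from now on.

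We first prove budget balance, which is trivial if the market is closed. Fix a profile. Let $x$ be the chosen solution at level $l$, let $F_l$ be its score and $K$ its expected cost, and put $R=\gamma\rho_l\sum_{i,j}X_{ij}$. Deleting buyer $i$ from every set keeps $x$ feasible and does not raise its cost. By Lemma~\ref{lem-vcg}, $p_i\ge\gamma\rho_l\sum_jX_{ij}$, so the prices total at least $R$. As in Lemma~\ref{lem-budget}(a), the wages total at most $K+F_l/b_l$.

At level $l+1$ the reserve doubles and the weight drops by one. The same $x$ therefore shows that the optimum there satisfies $F_{l+1}\ge F_l-R+K$. Hence the profit before rebates is at least
\[R-K-\frac{F_l}{b_l}\ \ge\ \frac{b_{l+1}}{b_l}F_l-F_{l+1}.\]
In expectation this is at least $b_{l+1}(\psi_l-\psi_{l+1})-2\zeta\ge\psi_0$. By strong duality, the rebates total $\hat\Phi_0/B=\psi_0$. So the mechanism is ex-ante weakly BB.

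For efficiency, put $l=J$ if the market is closed. Since $\rho_J=1$, we have $\Phi_J=0$, so $\GFT\ge\Phi_l$ in all cases. Condition \eqref{eq-stop} fails at every level below $l$, and the weights decrease, so $\psi_l\ge\psi_0-J(\psi_0+2\zeta)/b_l$. Thus
\[\hat\Phi_l\ \ge\ (B-2J)\psi_0-2J\zeta=(1-2\delta)\hat\Phi_0-2J\zeta .\]
As $(2J+2)\zeta\le2\epsilon$, we get
\begin{equation}\label{eq-level}
\Phi_l\ \ge\ (1-2\delta)\Phi_0-2\epsilon .
\end{equation}
Every assignment is feasible for the program and $n\rho_0\le\epsilon$. So $\Phi_0\ge\gamma V-BC-\epsilon$, and the bound on $\GFT$ follows.

Finally, fix a coalition $A$ and let $W_A=\E[\max_\sigma(\gamma v(\sigma)/B-c(\sigma))]$, where $\sigma$ uses only agents of $A$. Summing \eqref{eq-dual} over the groups of $\sigma$ gives $\sum_{a\in A}\E[y_a]\ge BW_A-\epsilon$. If the market is open, each agent's utility is at least her rebate, and the rebates of $A$ total at least $W_A-(\epsilon+(n+m)\zeta)/B\ge W_A-2\epsilon$. If it is closed, \eqref{eq-level} gives $\Phi_0\le4\epsilon$. Then $W_A\le(\Phi_0+\epsilon)/B\le2\epsilon$, since $B\ge4$.\qed
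\end{proof}

\begin{remark}
For one uncapacitated submodular seller, or for negative gross substitutes sellers, the program has an integral optimum that can be found in polynomial time \cite{GKS18}. No rounding is then needed. The same proof gives Theorem~\ref{thm-poly} with $\gamma=1$, without empty seats, and with a deterministic allocation once the samples are drawn.
\end{remark}

\appendix
\section{Deferred Proofs}

All the markets below have one uncapacitated seller. The buyers' values are i.i.d.\ on $\{1,\dots,T\}$ with $\Pr[v\ge t]=t^{\eta-1}$, for some $\eta\in[0,1/2]$. Let $x_i$ indicate that buyer $i$ is served, and let $\mathcal E$ be the event that someone is served. The total value $Y=\sum_iv_i$ has mean $V=n\sum_{t\le T}t^{\eta-1}$ and variance at most $TV$.

Define the virtual value $\varphi(t)=t-\Pr[v>t]/\Pr[v=t]$. With independent types, BIC and interim IR imply that a buyer's interim utility at $t$ is at least the sum of her interim service probabilities at $1,\dots,t-1$. This gives Myerson's bound \cite{M81}:
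\begin{equation}\label{eq-myerson}
\E\Big[\sum_ip_i\Big]\le\E\Big[\sum_i\varphi(v_i)x_i\Big].
\end{equation}
Here $\varphi(T)=T$, and $\varphi(t)\Pr[v=t]=t^\eta-(t+1)^\eta$ for $t<T$. So $\E[\varphi(v)]=1$. For $t<T$ we also have $(t+1)^\eta-t^\eta\le\eta t^{\eta-1}$ and
\[t\Pr[v=t]\ \ge\ t^\eta\big(1-(1+1/t)^{-1/2}\big)\ \ge\ t^{\eta-1}/4 .\]
Hence
\begin{equation}\label{eq-virtual}
-\varphi(t)\le4\eta t\qquad\text{for all }t .
\end{equation}

\subsection{Proof of Proposition~\ref{prop-threshold}}

Take $\eta=0$, $T=\lfloor n/\ln^4n\rfloor$ and $C=(1+1/\ln n)\,n$. Then $V=nH_T=(\ln n-O(\ln\ln n))C$. Each $\varphi(v_i)$ equals $T$ with probability $1/T$ and is zero otherwise. So $Q=\sum_i\varphi(v_i)$ has mean $n$ and variance at most $nT$.

Let $\beta=\Pr[\mathcal E]$. The seller's participation, budget balance, \eqref{eq-myerson} and the Cauchy--Schwarz inequality give
\[\beta C\le\E[Q\,\mathbf 1_{\mathcal E}]\le\beta n+\sqrt{nT\beta}.\]
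Thus $\beta\le T\ln^2n/n\le1/\ln^2n$. By Cauchy--Schwarz again,
\[\GFT\le\E[Y\mathbf 1_{\mathcal E}]\le\beta V+\sqrt{TV\beta}=O(n/\ln n),\]
which is $O(C/\ln n)$.\qed

\subsection{Proof of Proposition~\ref{prop-loss}}

(a) Let $\mu=16\delta\le1/2$, $T=\lceil\sqrt n\rceil$ and $\eta=\ln(1/\mu)/\ln T$. Since $1/\mu\le n^{1/4}\le\sqrt T$, we have $\eta\in(0,1/2]$. Comparing the sum for $V$ with integrals and using $T^\eta=1/\mu$ gives
\[\frac{n}{2\mu\eta}\le V\le\frac{n}{\mu\eta}.\]
Independently of the buyers, the seller's flat cost is $2n$ with probability $\mu$ and zero otherwise. So $C=2n\mu$.

Let $\Lambda=\E[\sum_iv_i(1-x_i)]$ be the lost value. By \eqref{eq-myerson} and \eqref{eq-virtual}, the expected revenue is at most
\[n-\E\Big[\sum_i\varphi(v_i)(1-x_i)\Big]\le n+4\eta\Lambda .\]
Let $\beta$ be the probability of $\mathcal E$ given the high cost. The high type's expected wage is at least $2n\beta$. The zero-cost type can imitate her, so the same bound holds for that type. Budget balance therefore gives $2n\beta\le n+4\eta\Lambda$.

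If $\beta\ge3/4$, then $\Lambda\ge n/(8\eta)\ge\mu V/8$. If $\beta<3/4$, we use that $Y$ is independent of the cost and that an indicator has standard deviation at most $1/2$:
\[\Lambda\ \ge\ \mu\,\E[Y(1-\mathbf 1_{\mathcal E})\mid\text{high cost}]\ \ge\ \mu\Big(\frac V4-\frac{\sqrt{TV}}2\Big)\ \ge\ \frac{\mu V}8 .\]
The last step uses $V\ge n\ge16T$, which holds because the range of $\delta$ forces $n\ge2^{20}$. In both cases $\GFT\le V-\Lambda\le(1-2\delta)V$. Hence
\[\alpha\ \ge\ \frac{\delta V}{C}\ \ge\ \frac{\delta}{4\mu^2\eta}=\frac1{1024\,\delta\eta}\ \ge\ \frac{\ln n}{2048\,\delta\ln(1/\delta)} .\]

(b) Let $n=1$, $\eta=0$ and $\mu=4\delta$, and choose $T$ so that $V=H_T\ge1/\mu$. An independent coin makes the seller's cost $4\mu v$ with probability $\mu$, and zero otherwise. So $C=4\mu^2V$.

Given a zero cost, the buyer faces a truthful and IR mechanism and her value has its original distribution. By \eqref{eq-myerson}, these profiles contribute at most $1\le\mu V$ to the revenue. By IR, the other profiles contribute at most $\mu V$.

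Let $x(v)$ be the probability of trade at the profile $(v,4\mu v)$. By IR and DSIC for the seller, her expected wage is at least $4\mu v\,x(v)$ at both profiles with value $v$. Budget balance gives $4\mu\,\E[v\,x(v)]\le2\mu V$, so $\E[v\,x(v)]\le V/2$. The lost value is therefore at least $\mu V/2=2\delta V$, and $\alpha\ge\delta V/C=1/(64\delta)$.\qed

\end{document}
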